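\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\def\UU{\mathbb{U}}
\def\EE{\mathbb{E}}
\def\FF{\mathbb{F}}
\def\Scal{\mathcal{S}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\dotprod}[2]{\langle #1,#2\rangle}

\title{The Price of Positivity in Transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how close a positive definite kernel, of any form, can come to the
exponential of minus an optimal transportation cost. For histograms of mass $N$,
Cuturi's weighted volume is within a factor $N!$ of that target, and we show
that $N!$ is exactly the best factor in the worst case. For clouds of $N$ points
in $\RR^n$, $n\ge2$, the best factor is $\exp\Theta(N\min\{n,\log N\})$. For
images with $d$ pixels, if the earth mover's distance may also be distorted by a
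factor $D$, the logarithm of the best factor behaves like $de^{-\Theta(D)}$. The
same constructions show that a Euclidean embedding which merely preserves the
order of transportation distances, up to any fixed factor, needs a dimension
exponential in the number of pixels.
\end{abstract}

\maketitle

\section{Introduction}
Three food trucks park at the corners $v_1,v_2,v_3,v_4$ of a town square of side
$1$, numbered around the square. Truck $j$ chooses between $v_j$ and $v_{j+1}$.
Call each of the eight arrangements even or odd according to the number of
trucks that take their second option. The trucks are interchangeable, and the
distance between two arrangements is the least total length one must drive to
turn one into the other. An even and an odd arrangement drawn at random are at
distance $1.30$ on average. Two independent arrangements of the \emph{same}
parity are at distance $1.35$ on average. Two populations in a Hilbert space
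cannot be closer to each other than to themselves, so this distance is not
Hilbertian. The defect looks small. Now let the same thing happen independently
in many distant towns. Average distances become typical distances, and we obtain
two exponentially large populations in which everyone's near neighbors belong to
the other side. We will see that a positive definite kernel can only notice this
through exponentially small variations of its values.

Kernel methods need positive definite similarities, and the natural similarity
$e^{-d_M}$ attached to a transportation cost $d_M$ is usually indefinite. Two
kinds of substitutes have been proposed. The first replaces $d_M$ by a negative
definite kernel, built from
pyramids~\citep{charikar02,indykthaper03,grauman05} or from
slices~\citep{carriere17}, and pays with a distortion of the distances. The
second is due to \citet{cuturi07,cuturi12}, who proved that the sum of the
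contributions of \emph{all} transportation plans is positive definite. This
weighted volume does not distort $d_M$, but it can exceed $e^{-d_M}$ by a factor
as large as the number of plans. To be sure that it reflects $d_M$, one must
choose a bandwidth at which its off-diagonal values are minute, a well-known
source of trouble for kernel methods~\citep{scholkopf02}.

This leaves open whether some better kernel avoids both defects. Non-embedding
theorems do not exclude it, since they concern kernels that remain positive
definite at every bandwidth, and the weighted volume is an example of how to
escape them.

We show that there is no such kernel, with matching upper and lower bounds.
Section~\ref{sec:back} defines the quantity to be estimated and reviews earlier
work. Section~\ref{sec:opt} proves that the weighted volume is exactly optimal
under the hypothesis of \citet{cuturi12}. Section~\ref{sec:euc} treats Euclidean
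ground costs in every dimension. Section~\ref{sec:grid} gives, for images, the
trade-off between the two defects.

\section{Background}\label{sec:back}
\subsection{Transportation Costs and the Weighted Volume}
Positive definite is always meant in the non-strict sense. The symbols
$C,C_0,c_0,c_1,\dots$ denote positive universal constants, and $C$ may change
from line to line.

Let $\Sigma_d^N$ be the set of histograms with $d$ nonnegative integer entries
summing to $N$. Let $\UU(r,c)$ be the set of nonnegative integer matrices with
row sums $r$ and column sums $c$. Given a symmetric nonnegative cost matrix $M$
with zero diagonal, set $K=[e^{-m_{ij}}]$ and
$$d_M(r,c)=\min_{X\in\UU(r,c)}\dotprod{X}{M},\qquad
T(r,c\,;K)=\sum_{X\in\UU(r,c)}e^{-\dotprod{X}{M}}.$$
Write $r$ and $c$ as lists $\rho,\gamma$ of $N$ bins, with repetitions. Every
table comes from a bijection between the two lists, so that
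\begin{equation}\label{eq:sandwich}
e^{-d_M(r,c)}\le T(r,c\,;K)\le N!\,e^{-d_M(r,c)}.
\end{equation}
\citet[Theorem 1]{cuturi12} proved that $T$ is positive definite whenever $K$
is. The cost of evaluating $T$ was a main concern of that paper. A randomized
approximation scheme, polynomial in $N$ and $d$, is now
available~\citep[Corollary C.21]{chenliu26}. The limits proved below hold
regardless of computing time.

\subsection{The Price of Positivity}
Let $\delta$ be a symmetric function on pairs of elements of a set $\Scal$, and
let $D\ge1$. The \emph{price} $\Pi_D(\delta)$ is the infimum of all $E\ge0$ for
which some positive definite kernel $k$ on $\Scal$ satisfies
$$e^{-D\delta(r,c)}\le k(r,c)\le e^{E}e^{-\delta(r,c)}
\qquad\text{for all } r,c\in\Scal.$$
We write $\Pi=\Pi_1$. Nothing else is asked of $k$, which may depend on $\delta$
in any way. Negative definite kernels have price $0$, and~\eqref{eq:sandwich}
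gives $\Pi(d_M)\le\log N!$ when $K$ is positive definite. Products of positive
definite kernels are positive definite, hence
\begin{equation}\label{eq:rules}
\Pi(\delta+\delta')\le\Pi(\delta)+\Pi(\delta'),\qquad\text{and}\qquad
\Pi_D(\delta)\le\Pi(\delta')\ \text{ if }\ \delta\le\delta'\le D\delta.
\end{equation}

\subsection{Relationships with Embeddings and Sketches}
Lower bounds on the distortion of the earth mover's distance in $L_1$ were
proved by \citet{khotnaor06} on the hypercube and by \citet{naor07} on the
planar grid. \citet{gartland26} recently obtained the sharp logarithmic bound in
the plane. \citet{ann18} ruled out even uniform Hilbert embeddings of the
Wasserstein spaces of order $p>1$ over $\RR^3$. Lower bounds for
sketches~\citep{aik08,akr18} deal with one scale of distances at a time, as we
do, but the bounds proved there are at most logarithmic in the size of the
histograms. Ours are linear or larger.

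A linear bound could not have come from sketching. For any fixed
$\varepsilon>0$, the planar earth mover's distance can be approximated within a
constant factor from sketches of size about $d^\varepsilon$~\citep{abiw09}. By
Theorem~\ref{theo:grid}, the price at any constant distortion is of order $d$.
Positivity is therefore a much stronger constraint than a short description.

\subsection{Obstructions}\label{subsec:obs}
If $r,r'$ have law $\alpha$ and $c,c'$ have law $\beta$, all four being
independent, then every positive definite kernel satisfies
\begin{equation}\label{eq:twopop}
2\,\EE\,k(r,c)\le\EE\,k(r,r')+\EE\,k(c,c').
\end{equation}
The following definition describes a failure of such inequalities with
overwhelming probability. Let $\delta\ge0$ vanish on the diagonal, let
$\Gamma>1$, $\tau>0$ and $\eta=e^{-\tau}$. An \emph{obstruction of gap $\Gamma$
and strength $\tau$} consists of a number $s>0$ and two finitely supported
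probability measures $G,F$ on $\Scal\times\Scal$ such that:
\begin{enumerate}
\item[(i)] $G(\delta>s)\le\eta$ and $F(\delta<\Gamma s)\le\eta$;
\item[(ii)] $\EE_G\,k\le\EE_F\,k+\eta$ for all positive definite $k$ with values
in $[0,1]$;
\item[(iii)] $F$ is a mixture of measures of the form $\alpha\otimes\alpha$.
\end{enumerate}
By~\eqref{eq:twopop}, conditions (ii) and (iii) always hold for
\begin{equation}\label{eq:GF}
G=\alpha\otimes\beta,\qquad F=\tfrac12(\alpha\otimes\alpha+\beta\otimes\beta).
\end{equation}

Say that $\Phi:\Scal\to\RR^R$ is \emph{$\Gamma$-monotone} if
$\|\Phi(r')-\Phi(c')\|>\|\Phi(r)-\Phi(c)\|$ whenever $\delta(r',c')$ is positive
and at least $\Gamma\delta(r,c)$. These are essentially the relaxed ordinal
embeddings of \citet{alon08}. Lemma~\ref{lem:obs} in the Appendix shows that an
obstruction has three consequences.
\begin{enumerate}
\item[(a)] \emph{Price.} For $1\le D<\Gamma$ and $\lambda=\tau/(\Gamma s)$,
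$\ \Pi_D(\lambda\delta)\ge(1-D/\Gamma)\tau-2$.
\item[(b)] \emph{Resolution.} Every positive definite $k$ with $|k|\le1$
satisfies
$$\inf_{\delta(r,c)\le s}k(r,c)-\sup_{\delta(r,c)\ge\Gamma s}k(r,c)\le6e^{-\tau}.$$
\item[(c)] \emph{Dimension.} A $\Gamma$-monotone map into $\RR^R$ requires
$R\ge\frac14e^{\tau/2}-3$.
\end{enumerate}

\section{The Weighted Volume as an Optimal Kernel}\label{sec:opt}

\begin{theorem}\label{theo:exact}
For every $N$, the supremum of $\Pi(d_M)$ on $\Sigma_d^N$, over all $d$ and all
metric matrices $M$ such that $K$ is positive definite, equals $\log N!$. More
precisely, for each prime power $q>N$ there is such a metric on
$d=2(q+1)(q^2+1)$ bins with
$$e^{\Pi(d_M)}\ \ge\ N!\,\Big(\frac{q-N}{q+N}\Big)^N\Big(1-\frac{N^2}{q^3}\Big).$$
\end{theorem}

The idea is to find two populations of histograms with the following behavior.
Within a population, all $N!$ bijections typically have the same cost, and
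$e^{-d_M}$ counts only one of them. Across populations, cheap bijections are
rare and almost never occur together, so that the average of $e^{-d_M}$ counts
all $N!$ of them.

\begin{proof}
The upper bound is~\eqref{eq:sandwich}. For the lower bound, take as bins the
points and the planes of the projective space of dimension $3$ over $\FF_q$.
There are $m=(q+1)(q^2+1)$ of each. A point lies on $q^2+q+1$ planes and two
points lie on $q+1$ common planes, and dually. The incidence matrix $A$ thus
satisfies $AA^T=A^TA=q^2I+(q+1)J$, where $J$ is the matrix of ones.

Let $M$ be $\log q$ times the distance in the incidence graph. That distance is
$2$ between distinct bins of the same kind, and $1$ or $3$ between a point and a
plane. Hence
$$K=\begin{bmatrix}P&Q\\Q^T&P\end{bmatrix},\quad
P=(1-q^{-2})I+q^{-2}J,\quad Q=(q^{-1}-q^{-3})A+q^{-3}J.$$
All row and column sums of $P$ and of $Q$ equal $q+2+q^{-1}$. On the orthogonal
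complement of the constant vectors, $P$ is the scalar $1-q^{-2}$ and all
singular values of $Q$ equal $(q^{-1}-q^{-3})q=1-q^{-2}$. So $K$ is positive
definite.

Let $r,r'$ be histograms of $N$ uniform points and $c,c'$ histograms of $N$
uniform planes, all draws being independent. A point of $r'$ outside the support
of $r$ costs $2\log q$ in any plan, so
$$\EE\,e^{-d_M(r,r')}\le(q^{-2}+N/m)^N\le q^{-2N}(1+N/q)^N.$$
The same b ound holds for $c,c'$.

The points $\rho_1,\dots,\rho_N$ of $r$ are distinct with probability at least
$1-N^2/q^3$. Assume that they are. For each permutation $\pi$, consider the
event that, for all $t$, the plane $\gamma_{\pi(t)}$ of $c$ contains $\rho_t$
and no other point of $r$. These $N!$ events are disjoint. On each of them
$e^{-d_M(r,c)}=q^{-N}$, and each has probability at least
$$\Big(\frac{q^2+q+1-(N-1)(q+1)}{m}\Big)^N
\ge\Big(\frac{q-N+1}{q^2+1}\Big)^N\ge q^{-N}(1-N/q)^N.$$
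Therefore
$$\EE\,e^{-d_M(r,c)}\ge N!\,q^{-2N}(1-N/q)^N(1-N^2/q^3).$$
If $k$ is positive definite and $e^{-d_M}\le k\le e^Ee^{-d_M}$,
then~\eqref{eq:twopop} shows that $e^E$ is at least the ratio of these two
bounds. Letting $q\to\infty$ gives $N!$.
\end{proof}

\begin{remark}
Theorem~\ref{theo:exact} also tells how much entropic
regularization~\citep{cuturi13} positivity requires. Let
$$S_\varepsilon(r,c)=\min_P\sum_{s,t}p_{st}
\big(m_{\rho_s\gamma_t}+\varepsilon\log p_{st}\big),$$
where $P$ ranges over doubly stochastic $N\times N$ matrices. The permanent of
$[k_{\rho_s\gamma_t}]$ is a positive definite kernel when $K$ is, and it lies
between $e^{-N}e^{-S_1}$ and $e^{-S_1}$ by the van der Waerden
inequality~\citep[see][]{lsw00}. Thus $\Pi(S_1)\le N$. On the other hand
$0\le d_M-S_\varepsilon\le\varepsilon N\log N$. For $\varepsilon<1$, the
worst-case price of $S_\varepsilon$ is therefore at least
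$(1-\varepsilon)N\log N-N$.
\end{remark}

\section{Euclidean Ground Costs}\label{sec:euc}
One may hope that the costs used in practice behave better than projective
spaces. For two clouds $x,y$ of $N$ points in $\RR^n$ and $1\le p\le2$, let
$$W(x,y)=\min_{\pi\in S_N}\sum_{t=1}^N\|x_t-y_{\pi(t)}\|^p.$$
Dilating the clouds shows that $\Pi(\lambda W)=\Pi(W)$ for all $\lambda>0$. When
$n=1$ the optimal plan matches the sorted points, so $W$ is negative definite
and $\Pi(W)=0$. The next theorem covers all other dimensions.

\begin{theorem}\label{theo:euc}
Let $1\le p\le2$, $n\ge2$ and $N\ge C$. Then
$$C^{-1}N\min\{n,\log N\}\le\Pi(W)\le CN\min\{n,\log N\}.$$
Moreover $W$ has an obstruction of gap $1.01$ and strength at least
$C^{-1}N\min\{n,\log N\}$.
\end{theorem}

The trucks of the introduction give strength of order $N$. To gain the
logarithm, we need two sets in Euclidean space such that each point has many
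neighbors in the other set, all closer than any point of its own set. We take an
algebraic-geometric code and one of its cosets. Such locally dense codes come
from \citet{dumer03}, and \citet{karthik20} used them to realize dense bipartite
graphs by distances. We show that sparse random samples of the two sides can
still be matched almost perfectly.

\begin{proof}
\emph{Upper bound.} The kernel $e^{-\|u-v\|^p}$ is positive definite on $\RR^n$,
so~\eqref{eq:sandwich} gives $\Pi(W)\le N\log N$. Next, $W^{1/p}$ is the
quotient, by permutations, of a norm metric on $\RR^{Nn}$. Given
$\varepsilon$-separated clouds within distance $R$ of $x$, order each of them
optimally with respect to $x$. This yields $\varepsilon$-separated vectors in a
ball of radius $R$, of which there are at most $(1+2R/\varepsilon)^{Nn}$.
Lemma~\ref{lem:net} then gives $\Pi(W)\le CNn$.

By (a), it remains to build the obstruction. In both constructions below, a
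cloud is a union of translated \emph{blocks} of prescribed sizes, and any unused
points sit at one fixed remote location. The blocks are placed so far apart that
$W$ is the sum of the costs within blocks.

\emph{Strength of order $N$ in the plane.} Consider the eight arrangements of
the introduction. A side of the square costs $1$ and a diagonal costs
$w=2^{p/2}\in[\sqrt2,2]$. These costs form a metric, so $W$ depends only on the
difference of the two histograms. That difference is a signed sum of the vectors
$u_j=e_{j+1}-e_j$, $j\le3$, where $e_j$ is the unit mass at $v_j$.

Among the $16$ pairs of opposite parity, twelve differ by a single $u_j$ and
cost $1$. The other four differ by $u_1+u_2+u_3$, $u_1-u_2+u_3$, $u_1+u_2-u_3$
and $-u_1+u_2+u_3$, and cost $1$, $3$, $1+w$ and $1+w$. Within either parity,
the six unordered pairs differ by the vectors $u_i\pm u_j$. Of these, $u_1+u_2$
and $u_2+u_3$ cost $w$ and the other four cost $2$. The mean costs across and
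within parities are thus
$$a=\frac{18+2w}{16},\qquad a'=\frac{16+4w}{16}\ge1.039\,a.$$
Take $B=\lfloor N/3\rfloor$ blocks. Let $\alpha$ choose independent uniform even
arrangements in the blocks, and $\beta$ odd ones. By Hoeffding's inequality,
\eqref{eq:GF} with $s=1.01\,aB$ is an obstruction of gap $1.01$ and strength
$N/C$. This settles the case where $\min\{n,\log N\}$ is below a universal
constant.

\emph{The general case.} For each $\ell=63\cdot64^i$, $i\ge1$,
Lemma~\ref{lem:code} provides sets $X,Y\subset\RR^{C_0\ell}$ of the same size
$m\le2^{12\ell}$ and a $\Delta$-regular bipartite graph between them, with
$\Delta\ge2^{\ell/3}$. Edges cost at most $1$, distinct points on the same side
cost at least $1.02$, and no pair costs more than $2$. Take the largest such
$\ell$ with $C_0\ell\le n$ and $2^{12\ell}\le N$. Then
$\ell\ge\min\{n,\log N\}/C$.

Use $B=\lfloor N/N_1\rfloor$ blocks of $N_1=\lceil m/\sqrt\Delta\,\rceil$
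points, and put $N'=BN_1\ge N/2$. Under $\alpha$, each block is an independent
uniform sample from $X^{N_1}$, conditioned to be good in the sense of
Lemma~\ref{lem:hall}. Define $\beta$ in the same way with $Y$. That lemma
applies because $\ell\ge4032$. It shows that \emph{every} pair in the support of
$\alpha\otimes\beta$ satisfies $W\le s:=1.003N'$.

Now fix $x$ in the support of $\alpha$ and draw $x'$ from $\alpha$. Before
conditioning, the points of $x'$ fall in the support of $x$ independently, each
with probability at most $N_1/m\le2^{1-\ell/6}$. Conditioning multiplies
probabilities by at most $2^B\le2^{N'/200}$. The probability that at least
$N'/200$ points of $x'$ fall in the support of $x$ is therefore at most
$$2^{N'/200}\,2^{N'}\,2^{(1-\ell/6)N'/200}\le2^{-N'\ell/2000}.$$
Outside this event, $W(x,x')\ge1.02\cdot0.995\,N'>1.01\,s$. The same holds for
$\beta$. So~\eqref{eq:GF} is an obstruction of gap $1.01$ and strength
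$N\ell/C$.
\end{proof}

\begin{remark}
For $p>1$ and $n\ge3$, \emph{every} fixed gap $\Gamma$ can be reached with
strength proportional to $N$. Take a regular expander on $m$ vertices, of
bounded degree, whose normalized adjacency matrix $A$ has second eigenvalue at
most $1-2g$. Its graph metric $\varrho$ has mean at least $(\log m)/C$. By
\citet[Theorem 1]{ann18}, the power $1/p$ of any finite metric embeds with
distortion arbitrarily close to $1$ in the Wasserstein space of order $p$ over
$\RR^3$. Approximating measures by clouds and dilating, we get clouds of a
common size with $\varrho\le W\le2\varrho$.

View $G_0=(I+A)/2m$ and $F_0=((1-g)I+gJ/m)/m$ as laws on pairs of these clouds.
The mean of $W$ is at most $1$ under $G_0$, and at least $4\Gamma$ under $F_0$
if $m$ is large. Since $0\preceq G_0\preceq F_0$, we have
$G_0^{\otimes B}\preceq F_0^{\otimes B}$, which gives (ii) for $B$ distant
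blocks. Condition (iii) is preserved by products. Hoeffding's inequality gives
(i) with $s=2B$ and $\tau$ proportional to $B$.
\end{remark}

\section{Trading Distortion for Price}\label{sec:grid}
We now let the bins be the $d$ pixels of a square grid and $M$ the Manhattan
distance, so that $d_M$ is the earth mover's distance between images. Pyramids
achieve distortion $O(\log d)$ at price $0$. The next theorem describes what
happens at smaller distortions.

\begin{theorem}\label{theo:grid}
For all $D\ge1$,
$$d\,e^{-CD}-2\ \le\ \sup_{N\ge1,\ \lambda>0}
\Pi_D\big(\lambda d_M\text{ on }\Sigma_d^N\big)\ \le\ C\,d\,2^{-D/8}.$$
Moreover, if $d\ge e^{CD}$ and $N$ is large enough in terms of $d$, then $d_M$
has an obstruction of gap $2D$ and strength $2de^{-CD}$.
\end{theorem}

In particular, any distortion $o(\log d)$ costs $d^{1-o(1)}$. By (c), a
$\Gamma$-monotone embedding of images needs dimension $e^{\Omega(d)}$ for each
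fixed $\Gamma$.

We have $d_M(r,c)=\|r-c\|$, where $\|\cdot\|$ is a norm on the space $V$ of
zero-sum vectors. Its unit ball is the convex hull of the vectors
$\pm\partial_e$, where $\partial_e$ is the difference of the unit masses at the
two ends of a grid edge $e$. The lower bound starts from the theorem of
\citet{gartland26}: \emph{on the $L\times L$ grid, every linear embedding of
this norm into $L_1$ has distortion at least $c_1\log L$.} Lemma~\ref{lem:jumps}
converts this into two random perturbations, the larger of which is the harder
one for a kernel to detect. We then apply these perturbations independently in
many patches of the image.

\begin{proof}
\emph{Upper bound.} Lemma~\ref{lem:net} shows that a seminorm of rank at most
$\nu\ge1$ has price at most $C\nu$. This settles $D<3$. Otherwise let
$J=\lfloor(D-3)/8\rfloor$ and $L=2^J$. We use a pyramid at the scales below $L$
and exact transportation above, a splitting similar to that of \citet{indyk07}.

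For $0\le a<L$ and $0\le j\le J$, partition the grid into the dyadic squares of
side $2^j$ shifted by $(a,a)$, and choose a pixel in each square. Let
$|\xi|_{a,j}=\sum_Q|\xi(Q)|$, the sum being over these squares. Let $P_a\xi$ be
obtained by moving the mass of each square of side $L$ to its chosen pixel. Set
$$\|\xi\|'=\frac1L\sum_{a=0}^{L-1}
\Big(\|P_a\xi\|+4\sum_{j=0}^{J-1}2^j|\xi|_{a,j}\Big).$$
Moving the net mass of each square to the chosen pixel of its parent shows that
$\|\xi\|\le\|\xi\|'$. An edge is cut at level $j$ for a fraction $2^{-j}$ of the
shifts, and chosen pixels of adjacent squares of side $L$ are within distance
$3L$. Hence $\|\partial_e\|'\le8J+3\le D$, and so $\|\xi\|'\le D\|\xi\|$.

The terms $|\cdot|_{a,j}$ are negative definite and have price $0$. If
$L\le\sqrt d$, each $P_a$ has rank at most $9d/L^2$, and~\eqref{eq:rules} gives
$\Pi_D(\lambda d_M)\le Cd/L$. If $L>\sqrt d$, replace $\|P_a\xi\|$ by the larger
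quantity $L|\xi|_{a,J}$. The bound $8J+3$ still holds, and the price is $0$.

\emph{Lower bound.} By (a), it suffices to construct the obstruction. Apply
Lemma~\ref{lem:jumps} with the smallest $L\ge2$ for which $\theta\ge64D$. Then
$\log L=O(D)$, and we may assume $\sqrt d\ge3L$. The grid contains
$B\ge d/(36L^2)$ patches of size $L\times L$ at mutual distance more than $2L$.
This exceeds their diameter, so $\|\cdot\|$ is additive over vectors that sum to
zero in each patch.

Let $\xi$ be the sum of $B$ independent perturbations, one in each patch, all of
law $\nu$ or all of law $\mu$. Let $\xi'$ be an independent copy and
$\zeta=\xi-\xi'$. Then $\|\zeta\|$ is a sum of $B$ independent terms. Under
$\nu$, each lies in $[0,2\Lambda^2]$ and has mean at most $2m_0$. Under $\mu$,
each lies in $[0,2\Lambda]$ and, by Jensen's inequality, has mean at least
$\theta m_0/2$. Put $\tau=B/\Lambda^4$ and $\eta=e^{-\tau}$. Chernoff's bounds
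and $m_0\ge3/\Lambda^2$ give
\begin{equation}\label{eq:tails}
\begin{aligned}
\mathbb P_\nu(\|\zeta\|\ge4Bm_0)&\le e^{-Bm_0/(3\Lambda^2)}\le\eta,\\
\mathbb P_\mu(\|\zeta\|\le16DBm_0)&\le e^{-\theta Bm_0/(32\Lambda)}\le\eta.
\end{aligned}
\end{equation}
Note that $\tau\ge d/(36\cdot16^4L^{26})\ge2de^{-CD}$.

It remains to pass to integral histograms. The norm of $\xi$ is bounded by some
$R_0$. Let $\Omega$ be the ball of radius $R$ in $V$, with $R>2R_0$ so large
that $(1-2R_0/R)^d\ge1-\eta/2$. For large $N$, rounding gives a measurable map
$y\mapsto r(y)\in\Sigma_d^N$ on the ball of radius $R+R_0$ such that every entry
of $r(y)-\frac Nd\ones-\sqrt N\,y$ is at most $1$ in absolute value. Then
$$d_M(r(y),r(y'))=\sqrt N\,\|y-y'\|+O(d^{3/2}).$$
Let $x$ be uniform in $\Omega$ and independent of $\xi,\xi'$. Define $G$ and $F$
as the laws of $(r(x+\xi),r(x+\xi'))$ under $\nu$ and under $\mu$ respectively.
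Conditioning on $x$ gives (iii). For large $N$, \eqref{eq:tails} gives (i) with
$s=5\sqrt NBm_0$ and $\Gamma=2D$.

To check (ii), let $k$ be positive definite with values in $[0,1]$, and put
$$\phi(z)=\frac1{|\Omega|}\int_{\Omega\cap(\Omega-z)}k\big(r(y),r(y+z)\big)\,dy.$$
Let $g_r$ be the Fourier transform of the indicator of $\{y\in\Omega:r(y)=r\}$.
The function $\phi$ is continuous, and its Fourier transform
$|\Omega|^{-1}\sum_{r,c}k(r,c)\overline{g_r}\,g_c$ is nonnegative and
integrable. The characteristic function of $\zeta$ is a product, over the
patches, of factors $\hat\nu^2$ or of factors $\hat\mu^2$. Since
$0\le\hat\nu\le\hat\mu$, Fourier inversion gives
$\EE_\nu\phi(\zeta)\le\EE_\mu\phi(\zeta)$.

Given $\xi$ and $\xi'$, the mean of $k(r(x+\xi),r(x+\xi'))$ is the integral
defining $\phi(\zeta)$, taken over $\Omega+\xi$ instead. Both domains contain
the ball of radius $R-2R_0$ and have volume at most $|\Omega|$. The two
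quantities thus differ by at most $\eta/2$, and (ii) follows.
\end{proof}

\section{Conclusion and Future Work}
The small off-diagonal values of the weighted volume cannot be avoided by a
better design. Under the hypothesis of \citet{cuturi12}, the constant $N!$ is
optimal among all positive definite kernels, and its logarithm has the right
order already for Euclidean costs in dimension $\log N$. For images, accepting a
constant distortion saves only a constant factor in the price.

Several questions remain. We have not determined the leading constant in
Theorem~\ref{theo:euc}, nor whether the strength $N\log N$ persists for large
gaps. Theorem~\ref{theo:grid} does not estimate the mass $N$ at which its lower
bound sets in. The kernels of Lemma~\ref{lem:net} rely on nets, and we do not
claim that they can be evaluated efficiently. Finally, all our bounds are
worst-case bounds, and particular families of histograms may have a much lower
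price.

\section*{Appendix: Intermediate Results}

Part (c) of the first lemma follows the rank argument used for the sphericity of
bipartite graphs~\citep{maehara84,bilu05}.

\begin{lemma}\label{lem:obs}
An obstruction implies statements (a), (b) and (c) of \S\ref{subsec:obs}.
\end{lemma}
\begin{proof}
Call a pair near if $\delta\le s$ and far if $\delta\ge\Gamma s$.

(a) We may assume $\tau\ge2$. Suppose that $k$ is positive definite and
$e^{-D\lambda\delta}\le k\le e^{E-\lambda\delta}$. Applying (ii) to $e^{-E}k$
gives $(1-\eta)e^{-E-D\tau/\Gamma}\le3\eta$, and $\log(3/(1-\eta))\le2$.

(b) Let $a$ be the infimum of $(1+k)/2$ over near pairs and $b$ its supremum
over far pairs. Conditions (i) and (ii) give $a-\eta\le b+2\eta$.

(c) Restrict $\Phi$ to a finite set containing all points that occur in $G$ or
$F$. Scale it so that the least distance of a far pair is $1$. The quantity
$u(r,c)=\|\Phi(r)-\Phi(c)\|^2-1$ is then negative on near pairs and nonnegative
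on far pairs. Condition (ii) for the Gaussian kernel $e^{-1-u}$ gives
$$1-\eta\le\EE_F[e^{-u}\ones_{\rm far}]+2e\eta,\qquad\text{so}\qquad
\EE_F[(1-e^{-u})\ones_{\rm far}]\le7\eta.$$
Since $\min\{u,1\}\le2(1-e^{-u})$ for $u\ge0$, we get
$\EE_F\min\{|u|,1\}\le15\eta$.

Let $m=\lfloor e^{\tau/2}/4\rfloor$. By (iii) we can draw $r_1,\dots,r_m$ so
that each pair has law $F$. As $15\eta m^2<1$, some draw satisfies
$\sum_{i\ne j}|u(r_i,r_j)|<1$. The matrix $[-u(r_i,r_j)]$ then has unit diagonal
and is strictly diagonally dominant, so it has rank $m$. Expanding the squared
distances shows that its rank is at most $R+2$.
\end{proof}

\begin{lemma}\label{lem:net}
Let $\varrho$ be a metric and $\nu\ge1$. Suppose that, for all
$R,\varepsilon>0$, every $\varepsilon$-separated subset of a ball of radius $R$
has at most $(1+2R/\varepsilon)^\nu$ points. Then $\Pi(\varrho^p)\le C\nu$ for
$1\le p\le2$.
\end{lemma}
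\begin{proof}
Let $h=\nu^{1/p}$. For $j\ge0$ choose a maximal $2^{-j}h$-separated set, and let
$x_j$ be a point of that set within $2^{-j}h$ of $x$. Define
$$a_j(x,y)=\begin{cases}e^{-\varrho(x_j,y_j)^p}&
\text{if }2^jh\le\varrho(x_0,y_0)<2^{j+1}h,\\0&\text{otherwise.}\end{cases}$$
This depends only on the labels $(x_0,x_j)$ and $(y_0,y_j)$, and we view it as a
symmetric matrix indexed by labels. Since $\varrho(y_0,y_j)\le2h$, each row has
at most $(1+2^{j+2})^{2\nu}$ nonzero entries. For these entries
$\varrho(x_j,y_j)\ge(2^j-4)h$, so each is at most $e^{-\nu(2^j-4)}$. Row sums
are thus at most
$$\lambda_j=\big((1+2^{j+2})^2e^{4-2^j}\big)^\nu,
\qquad\text{and}\qquad\sum_{j\ge0}\lambda_j\le C^\nu.$$
By diagonal dominance, each summand of
$$k(x,y)=\ones_{x_0=y_0}+\sum_{j\ge0}
\big(a_j(x,y)+\lambda_j\ones_{(x_0,x_j)=(y_0,y_j)}\big)$$
is positive definite, and so is $k$.

If $x_0=y_0$, then $1\le k(x,y)\le1+C^\nu$ and $\varrho(x,y)^p\le4\nu$.
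Otherwise $k(x,y)=e^{-\varrho(x_j,y_j)^p}$ for the unique $j$ with
$a_j(x,y)\neq0$. The numbers $\varrho(x_j,y_j)$ and $\varrho(x,y)$ are then at
most $6\cdot2^jh$ and differ by at most $2^{1-j}h$. Their $p$th powers differ by
at most $24\nu$. The kernel $e^{24\nu}k$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:code}
Let $\ell=63\cdot64^i$ with $i\ge1$. There are sets $X,Y\subset\RR^{C_0\ell}$
with $|X|=|Y|\le2^{12\ell}$, and a regular bipartite graph between them of
degree $\Delta\ge2^{\ell/3}$, with the following properties. Edges have length
at most $1$, distinct points on the same side are at distance at least $1.02$,
and $X\cup Y$ has diameter at most $\sqrt2$.
\end{lemma}
\begin{proof}
Let $q=64^2=2^{12}$. The tower of \citet{garcia96} contains a curve over $\FF_q$
of genus at most $64^i=\ell/63$ with more than $\ell$ rational points. Goppa's
construction then gives a linear code $X\subset\FF_q^\ell$ of minimum distance
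at least $17\ell/32$ and codimension at most $17\ell/32+\ell/63$.

Let $Y$ be the coset of $X$ that contains the most words of weight $\ell/2$, and
let $\Delta$ be their number. Then $Y\ne X$, and by averaging
$$\Delta\ge\binom{\ell}{\ell/2}(q-1)^{\ell/2}q^{-17\ell/32-\ell/63}
\ge\frac{2^{0.43\ell}}{\ell+1}\ge2^{\ell/3}.$$
Join $x\in X$ to $y\in Y$ when their Hamming distance is $\ell/2$. This graph is
$\Delta$-regular.

Encoding each letter by a basis vector makes the Hamming distance proportional
to a squared Euclidean distance. The lemma of \citet{jl84} reduces the dimension
to $C_0\ell$ while multiplying squared distances by factors in $[0.99,1.01]$.
Rescale so that edges have length at most $1$. Squared distances are then at
most $2$, and those within a side are at least
$\frac{17}{16}\cdot\frac{0.99}{1.01}>1.02^2$.
\end{proof}

The next proof uses the fingerprint argument of \citet{kleitman82}.

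\begin{lemma}\label{lem:hall}
Consider a $\Delta$-regular bipartite graph with sides $X,Y$ of size $m$, where
$\sqrt\Delta\ge10^{10}\log(m+1)$. Let $N_1\ge m/\sqrt\Delta$. One can declare at
least half of the samples in $X^{N_1}$ and at least half of those in $Y^{N_1}$
to be \emph{good}, in such a way that between any good sample of $X$ and any
good sample of $Y$ there is a matching of size at least $0.997N_1$ along edges.
\end{lemma}
\begin{proof}
Let $\varepsilon=10^{-3}$. For each $S_0\subset X$ with
$|S_0|\le m/(\varepsilon\Delta)$, let $T\subset Y$ be its set of neighbors. Let
$\hat S$ be the set of vertices of $X$ with fewer than $\varepsilon\Delta$
neighbors outside $T$. Counting edges gives $(1-\varepsilon)|\hat S|\le|T|$,
hence $|\hat S|\le|T|+\varepsilon m$.

Identify samples with their counting measures $r$ and $c$. Call $r$ good if
$r(\hat S)\le N_1(|\hat S|/m+\varepsilon)$ for all $S_0$, and $c$ good if
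$c(T)\ge N_1(|T|/m-\varepsilon)$ for all $S_0$. There are at most
$(m+1)^{m/(\varepsilon\Delta)}\le\exp(10^{-7}N_1)$ sets $S_0$. By Hoeffding's
inequality each condition fails with probability at most
$\exp(-2\cdot10^{-6}N_1)$. Since $N_1\ge\sqrt\Delta\ge10^9$, at least half of
the samples are good on each side.

Let $r,c$ be good and $S\subset X$. Starting from $S_0=\emptyset$, add to $S_0$
any vertex of $S$ with at least $\varepsilon\Delta$ neighbors outside the
current $T$. This stops after at most $m/(\varepsilon\Delta)$ steps. At that
point $S\subset\hat S$, so
$$r(S)\le r(\hat S)\le N_1(|T|/m+2\varepsilon)\le c(T)+3\varepsilon N_1.$$
Every vertex of $T$ is a neighbor of $S$. The deficiency version of Hall's
theorem concludes the proof.
\end{proof}

The passage from $L_1$ inequalities to characteristic functions through
Cauchy-like laws is classical, and is used for sketches by \citet{akr18}. We
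need a version with bounded jumps.

\begin{lemma}\label{lem:jumps}
Let $L\ge2$, $\Lambda=16L^6$, $m_0=2\Lambda^{-2}\log\Lambda$ and
$\theta=c_2\log L$. There are symmetric probability measures $\nu,\mu$ on the
zero-sum vectors of the $L\times L$ grid whose characteristic functions satisfy
$0\le\hat\nu\le\hat\mu$. Under $\nu$ the norm is at most $\Lambda^2$ and has
mean $m_0$. Under $\mu$ it is at most $\Lambda$ and has mean $\theta m_0/2$.
\end{lemma}
\begin{proof}
Let $\kappa=c_1\log L$ be the distortion bound of \citet{gartland26}, with
$c_1\le1$, and let $S$ be the unit sphere of $\|\cdot\|$. Every seminorm
$z=\sum_i|\dotprod{f_i}{\cdot}|$ satisfies $\kappa\min_Sz\le\max_ez(\partial_e)$.
The convex cone of the pairs $(z|_S,(z(\partial_e))_e)$ therefore misses the
open convex cone of all pairs $(g,h)$, with $g$ continuous on $S$, such that
$\kappa\min g>\max h$. The latter cone is stable under increasing $g$,
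decreasing $h$, and adding real multiples of the constant pair $(1,\kappa)$. The
Hahn--Banach theorem thus yields a probability measure $\sigma$ on $S$ and
probability weights $b_e$ on the edges with
$\kappa\int z\,d\sigma\le\sum_eb_ez(\partial_e)$ for all such $z$.

Replace $b$ by its average with the uniform weights. Then $b_e\ge1/(4L^2)$, and
for all $f$, writing $f_e=\dotprod{f}{\partial_e}$,
\begin{equation}\label{eq:poincare}
\kappa\int|\dotprod f\xi|\,d\sigma(\xi)\le2\sum_eb_e|f_e|.
\end{equation}

For $A\ge2$ put $\chi_A(u)=\min\{Au^2,|u|,A\}$. We claim that
\begin{equation}\label{eq:trunc}
\kappa\int\chi_\Lambda(\dotprod f\xi)\,d\sigma(\xi)\le4Z,
\qquad\text{where } Z=\sum_eb_e\chi_{\Lambda^2}(f_e).
\end{equation}
Let $a=\max_e|f_e|$. Then $|\dotprod f\xi|\le a$ on $S$. Note also that
$b_e\sqrt\Lambda\ge L\ge\max\{\kappa,2\}$. There are three cases.
\begin{itemize}
\item If $a\ge\Lambda^2$, the integral is at most $\Lambda$ and
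$Z\ge\kappa\Lambda$.
\item If $a\le\Lambda^{-3/2}$, the integral is at most $\Lambda a^2$. Moreover
$\chi_{\Lambda^2}(a)\ge\Lambda^{3/2}a^2$, so $Z\ge\kappa\Lambda a^2$.
\item Otherwise $\sum_eb_e|f_e|\ge2\Lambda^{-2}$ and
$\chi_{\Lambda^2}(f_e)\ge|f_e|-\Lambda^{-2}$ for all $e$. Hence
$Z\ge\frac12\sum_eb_e|f_e|$, and~\eqref{eq:poincare} applies.
\end{itemize}

Next let $\psi_A(u)=\int_{1/A}^A(1-\cos tu)\,t^{-2}dt$. For some $c_0\le1$,
\begin{equation}\label{eq:psi}
c_0\chi_A\le\psi_A\le2\chi_A.
\end{equation}
The upper bound follows from $1-\cos v\le\min\{v^2/2,2\}$ and
$\int_0^\infty(1-\cos tu)t^{-2}dt=\pi|u|/2$. For the lower bound, the integral
over $[t_0,2t_0]$ is at least a constant times $\min\{t_0u^2,1/t_0\}$, and we
take for $t_0$ the point of $[1/A,A/2]$ nearest to $1/|u|$.

Set $\theta=c_0\kappa/8$, which defines $c_2$, and $\varepsilon=1/(2\Lambda^2)$.
Let $\nu$ give weight $\varepsilon b_e\,t^{-2}dt$ to $\pm t\,\partial_e$, for
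$\Lambda^{-2}\le t\le\Lambda^2$. Let $\mu$ give weight
$\varepsilon\theta\,\sigma(d\xi)\,t^{-2}dt$ to $\pm t\,\xi$, for
$\Lambda^{-1}\le t\le\Lambda$. In both cases the weight is split equally between
the two signs. The total weight is at most $1/2$, and the remaining mass is put
at $0$. The means of the norm are $4\varepsilon\log\Lambda=m_0$ and
$2\varepsilon\theta\log\Lambda=\theta m_0/2$. Finally,
$$\hat\nu(f)=1-\varepsilon\sum_eb_e\psi_{\Lambda^2}(f_e),\qquad
\hat\mu(f)=1-\varepsilon\theta\int\psi_\Lambda(\dotprod f\xi)\,d\sigma(\xi).$$
By~\eqref{eq:psi} we have $\hat\nu\ge0$, and by~\eqref{eq:trunc}
and~\eqref{eq:psi} we have $1-\hat\mu\le\varepsilon c_0Z\le1-\hat\nu$.
\end{proof}

\end{document}
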